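# Membership Queries with Bounded Memory and Directed Routing in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a reward automaton with $L^*$ must act out each membership query in its environment. Topper, Atia, Trivedi, and Velasquez showed that this is easy if the agent may count the $k$ letters of the query, and **NP-complete** if it has no memory. We study the range in between for deterministic environments. For fixed $k$ and $m>k/2$, we decide in polynomial time whether $m$ memory states suffice. When each letter labels a single state, the query length need not be fixed: for every $d$, we decide in polynomial time whether $k-d$ memory states suffice for a query of any length $k>2d$. Both results come from a theorem on arbitrary digraphs. For every fixed $d$, routing $k>2d$ terminal pairs with vertex congestion $k-d$ is solvable in polynomial time, with $k$ part of the input. For general digraphs, the only nontrivial case known to be polynomial was three pairs with congestion two.

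## Introduction

Active grammatical inference (Angluin 1987) lets an agent discover a non-Markovian objective by experiment. Each experiment needs a policy that produces a prescribed trace. Topper et al. (2022) found that the cost of computing this policy depends on what the policy may remember. With a counter, one breadth-first search per letter is enough. With a positional policy, the problem is **NP-complete** even for deterministic dynamics and two letters after the initial label.

This leaves open how much memory makes the problem tractable. A policy with $m$ memory states can treat $m$ visits to a state differently. A query with $k$ letters therefore asks for $k$ directed paths that use no state more than $m$ times. This is the directed disjoint paths problem with congestion, for which few exact algorithms are known.

In this paper, we solve that problem in polynomial time for every fixed $k$ and $m>k/2$. We compute a polynomial library of paths and consider a solution assembled from as few library paths as possible. We prove that the vertices where these paths meet are spread thinly enough for dynamic programming to find them. As a second contribution, we make the exponent depend only on $d=k-m$. We show that either a bounded number of pairs certifies feasibility, or the instance has a ring structure in which all but a bounded number of paths can be chosen greedily.

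## Related Work

Membership queries for non-Markovian rewards have been answered by repeated trials (Gaon and Brafman 2020), by learning an auxiliary policy (Xu et al. 2021), and by planning in a known model (Rens and Raskin 2020; Topper et al. 2022). The hardness result of Topper et al. rests on the hardness of two disjoint directed paths (Fortune, Hopcroft, and Wyllie 1980).

For fixed $k$, Giannopoulou et al. (2022) either find a routing with congestion two or rule out congestion one. Exact algorithms are known in restricted classes, including bounded directed treewidth (Johnson et al. 2001). Gomes, Lopes, and Sau (2025) single out congestion above $k/2$ for semicomplete digraphs. For unbounded $k$, Amiri et al. (2019) handle congestion $k-d$ in acyclic digraphs. They ask whether this extends to larger classes, such as bounded directed treewidth.

The closest work is by Bentert et al. (2026). They prove that congestion $m$ is **NP-complete** for $k\ge 3m-1$, and polynomial for $(k,m)=(3,2)$. We cover every $k<2m$, and we answer the question of Amiri et al. for all digraphs when $k>2d$.

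Several of our tools are borrowed. The dynamic program follows Johnson et al. (2001). Routing through a bramble follows Edwards, Muzi, and Wollan (2017), and our selection of its entry points resembles deferred acceptance (Gale and Shapley 1962). Subpath swaps come from Amiri et al. (2019) and from Akmal and Wein (2023), who found a related cyclic structure for shortest paths.

## Preliminaries

We use the model of Topper et al. with deterministic transitions, as in their hardness proof.

**Definition 1** (Deterministic NMRDP). *A deterministic non-Markovian reward decision process has a finite state set $X$, an initial state $x_0$, finitely many actions with one successor each, a labeling $L:X\to 2^{\mathsf{AP}}\cup\{\varepsilon\}$, and a reward function on state sequences. The trace of $x_0,\dots,x_n$ is $L(x_0)\cdots L(x_n)$.*

Paths and walks are directed, and paths repeat no vertex. To *shortcut* a walk is to delete closed subwalks until a path remains. A *$\sigma$–$\tau$ cut* is a set of vertices other than $\sigma,\tau$ that meets every $\sigma$–$\tau$ path. Minimal cuts are minimal under inclusion.

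**Definition 2** (Linked and Narrow Sets). *Let $G$ be a digraph and $Y\subseteq V(G)$. A strong component of $G-U$ is* major *if it contains more than half of $Y$. The set $Y$ is $q$-linked if $G-U$ has a major component whenever $|U|\le q$. A set $Z$ is $q$-narrow if, for every $Y$ with $|Y|\le 2q+1$, there is a $U$ with $|U|\le q$ such that no major component of $G-U$ meets $Z$.*

**Definition 3** (Bramble). *A bramble of size $N$ consists of $N$ pairwise intersecting, strongly connected subgraphs, with every vertex in at most two of them. For $|U|<N/4$, the members that miss $U$ lie in one strong component $T(U)$ of $G-U$. The set $U$* hides *a set that is disjoint from $T(U)$. The bramble is* attached *to $Y$ if every such $T(U)$ is major.*

Enlarging $U$ can only shrink $T(U)$. We use two published results besides the max-flow min-cut theorem and Ramsey's theorem.

**Fact 1.** *For every $N$ there is a $q$ with the following property. If $Y$ is $q$-linked in $G$, then $G$ contains a subdivision of a simple digraph with at most $q$ edges, and that digraph has a bramble of size $N$ whose subdivision is attached to $Y$.*

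This is the directed grid theorem (Kawarabayashi and Kreutzer 2015) in the form of Lemma 11.5 of Gorsky et al. (2024). That lemma gives a cylindrical wall of any prescribed order whose tangle is a truncation of the tangle of $Y$. Thus, after deleting few vertices compared with the order, the intact cycles of the wall lie in the major component. Large walls contain large brambles (Edwards, Muzi, and Wollan 2017). Each member takes one interior cycle, together with an ear that crosses all cycles on three rows of its own.

**Fact 2** (Chitnis, Hajiaghayi, and Marx 2013). *For vertices $\sigma,\tau$ of a digraph $G$ and an integer $p$, there are at most $4^p$* important *$\sigma$–$\tau$ cuts of size at most $p$. For every $\sigma$–$\tau$ cut $S$ with $|S|\le p$, one of them, $S'$, is such that every vertex reachable from $\sigma$ in $G-S$ is reachable in $G-S'$.*

## Complexity

We first add a memory bound to the membership query problem.

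**Definition 4** (Bounded-Memory Query (BMQ) Problem). *A policy with $m$ memory states has an initial memory state. It maps each pair of an environment state and a memory state either to an action and a new memory state, or to "stop". Given a deterministic NMRDP, an integer $m$, and a trace $w=L(x_0)\ell_1\cdots\ell_k$, is there such a policy whose run stops with trace $w$?*

For $m=1$ and a trace without repeated letters, this is the positional problem of Topper et al. Their hard instances have $k=2$.

**Definition 5** (Routing Problem). *Given a digraph $G$, pairs $(s_1,t_1),\dots,(s_k,t_k)$, and integer capacities $c(v)$, a routing consists of $s_i$–$t_i$ paths $P_i$ such that each vertex $v$ lies on at most $c(v)$ of them. The task is to find a routing or report that none exists.*

Our main results are the next two theorems, which are proved in the following section.

**Theorem 1.** *For every fixed $k$, the routing problem is solvable in polynomial time when all capacities exceed $k/2$.*

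**Theorem 2.** *For every fixed $d\ge1$, the routing problem with $k>2d$ pairs and all capacities equal to $k-d$ is solvable in time polynomial in $k$ and the size of $G$.*

**Theorem 3.** *The BMQ problem is solvable in polynomial time in each of the following cases.*

1. *The numbers $k$ and $m$ are fixed and $k<2m$.*
2. *The difference $d=k-m\ge 1$ is fixed, $k>2d$, and no letter labels two states.*

*Proof.* A run that stops never repeats a pair of an environment state and a memory state. It therefore visits each environment state at most $m$ times. Conversely, any such walk is the run of a policy whose memory holds the number of the present visit to the current state.

Choose states $y_0=x_0,y_1,\dots,y_k$ with $L(y_i)=\ell_i$ for $i\ge 1$, such that no labeled state occurs more than $m$ times. There are polynomially many choices in the first case and at most one in the second. Let $G$ be the transition graph on the unlabeled states. For each $i$, add a fresh copy $s_i$ of $y_{i-1}$ with only outgoing edges and a fresh copy $t_i$ of $y_i$ with only incoming edges. Include the edge $s_it_i$ if $y_i$ is a successor of $y_{i-1}$. If $x_0$ is unlabeled, take $s_1=x_0$ instead.

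A routing with capacities $m$ concatenates to a suitable walk. Conversely, we can cut a suitable walk at its labeled states and shortcut the parts to obtain a routing. Theorems 1 and 2 finish the proof. □

For $d=1$, the threshold is exact. Saving one memory state is **NP-complete** for $k=2$, and is polynomial for all $k\ge3$ under the labeling condition above.

## Methodology

### Path libraries

A *library* is a list of paths that contains all single vertices and edges and is closed under subpaths. A *factorization* of a routing writes each of its paths as a concatenation of library paths. A *joint* is a vertex where consecutive factors meet. Shortcutting a walk never increases the number of factors it needs.

**Lemma 1.** *Fix $p$ and $q$. There is a polynomial-time algorithm that takes a library and a routing instance with at most $p$ pairs and arbitrary capacities, and either returns a routing or gives up. It returns a routing whenever some routing has a factorization whose joints form a $q$-narrow set.*

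*Proof.* Take $Y\subseteq Y'$ with $|Y'|\le 3q+2$. Let $C$ be $V(G)$ or a strong component of $G-Y$. List the strong components $C_1,\dots,C_t$ of $G[C]-Y'$ in a fixed topological order, followed by the vertices of $Y'\cap C$ as singletons. A *cell* is a term of such a list or the union of an initial part of it. There are polynomially many cells.

The *segments* of a path in a set are its maximal subpaths inside that set. A path that leaves $C_j$ or $C_1\cup\dots\cup C_j$ must visit $Y'$ before it returns. Hence a path has at most $2|Y'|+1\le 6q+5$ segments in a cell.

For each cell and each list of at most $p(6q+5)$ pairs, we store one routing inside the cell, if we find one. We apply two rules until no new entry appears.

- Try all choices of library paths.
- If the cell is a disjoint union of two cells, take a stored routing for each. Join their paths by edges in all possible ways, using each path once, and shortcut.

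This takes polynomial time and stores only valid routings.

Now fix a routing with $q$-narrow joints. Call a cell *solved* if there is an entry for the endpoints of this routing's segments in the cell. The first rule solves singletons and cells without joints. The second solves any cell that is a disjoint union of two solved cells.

We show by induction on $|C|$ that every strong component $C$ of $G-Y$ with $|Y|\le2q+1$ is solved. Take $U$ for $Y$ from Definition 2, pick $v\in C$, and put $Y'=Y\cup U\cup\{v\}$. Let $K$ be the strong component of $G-U$ containing $C_j$. If $K$ has no joint, then $C_j$ is solved. Otherwise $|K\cap Y|\le q$. Then $C_j$ is a strong component of $G-(U\cup(K\cap Y)\cup\{v\})$, so it is solved by induction. Merging the terms of the list solves $C$. Finally, merging the strong components of $G$ solves $V(G)$. □

**Lemma 2.** *For every $p$ there is a $q$ with the following property. Let $G$ be an induced subgraph of a digraph $D$, and let $\Sigma$ be a set of at most $p$ vertices of $D$. Let $Z$ consist of the vertices of $G$ that lie in $\Sigma$, or in a minimal cut of $D$ of size at most $p$ between two vertices of $\Sigma$. Then $Z$ is $q$-narrow in $G$.*

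*Proof.* Only $q$-linked sets $Y$ need attention. By Fact 1, we may assume that $G$ has a bramble attached to $Y$, of any size that we prescribe in terms of $p$. It suffices to hide $Z$ by a set whose size depends only on $p$. For $S\subseteq V(D)$, write $T(S)$ for $T(S\cap V(G))$.

Let $S$ be a minimal $\sigma$–$\tau$ cut with $|S|\le p$. In $D-S$, either $\sigma$ does not reach $T(S)$, or $T(S)$ does not reach $\tau$. Consider the first case; the second is symmetric.

Among the first $4p+1$ members, choose $2p+1$ that miss $S$. Add a new vertex $\tau'$ with an edge from every vertex of these members. Then $S$ is a $\sigma$–$\tau'$ cut. Let $S'$ be the important cut given by Fact 2. Some chosen member misses $S'$, so $\sigma$ does not reach $T(S')$ in $D-S'$. By minimality, every vertex of $S$ has an in-neighbor reachable from $\sigma$ in $D-S$. It therefore lies in $S'$ or is reachable in $D-S'$. In both cases it is outside $T(S')$.

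The number of choices for $\sigma$, the members, and $S'$ is bounded in terms of $p$. The union of $\Sigma$ and all these cuts, in both directions, hides $Z$. □

**Lemma 3.** *Fix $N$ and a sufficiently large $q$. In polynomial time, we can list brambles of size $N$ so that every $q$-linked set of at most $2q+1$ vertices has an attached bramble on the list.*

*Proof.* Treat each such set $Y$ in turn. Delete vertices outside $Y$ as long as $Y$ stays $q$-linked, testing this by brute force. Call the result $G'$.

For each remaining $v\notin Y$, there is a $U$ with $|U|\le q$ such that $G'-U$ has a major component and $G'-U-v$ has none. Thus $v$ lies in a minimal cut of size at most $q+1$ between two vertices of $Y$. By Lemma 2, all of $V(G')$ is $q'$-narrow in $G'$, where $q'$ depends only on $q$. So Lemma 1 solves every routing instance in $G'$ with boundedly many pairs.

Try every simple digraph with at most $q$ edges and no isolated vertex, and every placement of its vertices in $G'$. Search for a subdivision by giving each placed vertex its degree as capacity, and all other vertices capacity one. When one is found, list the subdivisions of all size-$N$ brambles of that digraph.

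One listed bramble has the same pattern and placement as the attached bramble that Fact 1 gives in $G'$. A set of fewer than $N/4$ vertices misses some pair of corresponding members, and these members share a vertex. So the two brambles define the same components $T(U)$. The listed one is therefore attached to $Y$ in $G'$, and hence in $G$. □

### Rerouting near a bramble

The next lemma replaces everything a routing does near a bramble by boundedly many paths from a list computed in advance.

**Lemma 4.** *For every $k\ge2$ there are an integer $\beta$ and a polynomial-time algorithm with the following property. The input is an instance with $k$ pairs and capacities above $k/2$, and a bramble of size $8\beta+1$. The output is a list of paths. For every routing $P_1,\dots,P_k$, there is a set $U$ with $|U|\le\beta$ such that some routing is obtained by concatenating and shortcutting at most $\beta$ pieces. Each piece is an edge, a listed path, or a subpath of some $P_i$ outside $T(U)$. Pieces taken from the same $P_i$ are edge-disjoint.*

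*Proof.* Put $g=3k$ and $h=k^2g$. We take $\beta$ larger than all quantities below that are bounded in terms of $k$. New paths will be computed from boundedly many vertices and indices. The algorithm lists the results for all values of these data.

Start with $U_0$ equal to the set of terminals. While some $P_i$ is not hidden, but can be hidden by adding at most $2h$ vertices to $U_0$, add them. Call $i$ *open* if $P_i$ is not hidden at the end. If no index is open, we keep the routing and take $U=U_0$.

The *depth* of a set is the least number of vertices that must be added to $U_0$ to hide it. Adding one vertex to a set raises its depth by at most one. For open $i$, the *head* of $P_i$ is its shortest prefix of depth $h$, and the *tail* is its shortest suffix of depth $h$. They are disjoint, since $P_i$ has depth above $2h$. Extend $U_0$ to a set $U$ that hides all heads and tails, with $|U|\le 2k+4kh$. Write $T=T(U)$.

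**Case 1: some vertex $u$ lies on more than $k/2$ heads, or on more than $k/2$ tails.** Let $I$ be the set of their indices. Each $P_i$ has at most $|U|+1$ segments in $T$. Our data are $U$, $I$, and the endpoints of these segments in order.

Form a digraph $D$ from $G[T]$ by adding a source $\sigma$, a sink $\tau$, and a *gate* vertex for each maximal subpath outside $T$ of each $P_i$ with $i\in I$. A gate has one incoming edge, from the end of the preceding segment or, for a first gate, from $\sigma$. It has one outgoing edge, to the start of the next segment or, for a last gate, to $\tau$. Let $Z$ be the set of vertices of $T$ in minimal $\sigma$–$\tau$ cuts of size at most $k$. By Lemma 2, $Z$ is narrow in $G[T]$, with a parameter depending only on $k$.

Consider the relaxed instance of joining the endpoints of all segments inside $T$, with capacities enforced only on $Z$. It is feasible. Build a library from one path with interior outside $Z$ for each pair of vertices that has such a path.

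Take a relaxed routing with the fewest visits to $Z$. Cut it at those visits and replace the parts by library paths. No resulting walk repeats a vertex, since shortcutting would save a visit to $Z$. We obtain a relaxed routing with all joints in $Z$. Hence Lemma 1 finds some relaxed routing.

Keep the new segments of the indices outside $I$. Let $b(v)$ be the number of these indices that use $v$. Give each gate capacity one, and each $v\in T$ capacity $c(v)-b(v)$. This is positive, because $b(v)<k/2<c(v)$.

We claim that $D$ has a flow of value $|I|$. Otherwise some minimal cut has capacity below $|I|$. It has fewer than $k$ vertices, so it consists of gates and vertices of $Z$. But the gates and the new segments for $I$ form $|I|$ walks from $\sigma$ to $\tau$ that respect the capacities of all such vertices. This is a contradiction.

Compute an integral flow and decompose it into $|I|$ paths. List their segments in $T$, together with the new segments for the other indices.

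Replace each gate by the subpath it represents. This gives $|I|$ walks that use every first gate and every last gate once, though possibly with the wrong pairing. Either all first gates or all last gates represent subpaths through $u$. So we can cut the walks at $u$ and rejoin them with the right pairing. For $i\notin I$, insert the new segments into $P_i$.

Capacities hold inside $T$ by construction. They hold outside $T$ because each old subpath is used at most once.

**Case 2: every vertex lies on at most $k/2$ heads and at most $k/2$ tails.** Let $\mathcal F$ be the set of members that miss $U$. They lie in $T$, so they miss all heads and tails.

*Leaving the heads.* There are disjoint paths in $G[T(U_0)]$, with $kg$ starting on each head, that end in distinct assigned members of $\mathcal F$. To see this, give each vertex capacity one. Attach a source of capacity $kg$ to each head and a sink of capacity one to each member.

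A cut of less than the total source capacity spares some source and has fewer than $h$ elements. Let $S$ be its set of graph vertices. The spared head has depth $h$, so it meets $T(U_0\cup S)$. That component contains a member of $\mathcal F$ whose sink is also spared, a contradiction. We use the paths that a fixed flow algorithm returns when given only their first vertices, $U_0$, and $\mathcal F$.

Now grow a prefix of each head, starting from its terminal. If one of the disjoint paths meets the prefixes, its last vertex on them is its *port*. The path is *owned* by the index whose prefix reached that port first. While some open index owns fewer than $g$ paths, extend its prefix by one vertex.

Each step gives at most one more path to that index and none to the others. So no index ever owns more than $g$ paths. If a prefix is a whole head, then at least $kg$ paths are owned, and its index owns $g$ of them. The process therefore ends inside the heads, with each open index owning $g$ paths.

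An *exit* is the part of an owned path from its port onward, stopped as soon as it has met at least $2k$ members of $\mathcal F$, if that happens. It meets the prefixes only at its port. Let $\mathcal F_1\subseteq\mathcal F$ consist of the members met by exits, so $|\mathcal F_1|\le kg(2k+1)$. Let $G_1$ be the union of the exits and the members of $\mathcal F_1$.

*Entering the tails.* Repeat the construction with all edges reversed and with $\mathcal F\setminus\mathcal F_1$ in place of $\mathcal F$. This gives suffixes of the tails with ports, *entries* leading to these ports, a set $\mathcal F_2$ disjoint from $\mathcal F_1$, and a graph $G_2$.

*Joining the two sides.* Choose disjoint sets $\mathcal E_1,\mathcal E_2\subseteq\mathcal F\setminus(\mathcal F_1\cup\mathcal F_2)$, each with as many members as there are open indices. These members miss all exits and entries.

We claim that $G_1$ has disjoint paths, one from a port of each open index, ending in distinct members of $\mathcal E_1$. Use one unit source per index and one unit sink per member. A cut that is too small spares an index $i$ and a member $E\in\mathcal E_1$. Its vertex set $S$ meets at most $k-1$ exits and at most $2k-2$ members.

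Since $i$ has $3k$ exits, one of them misses $S$ and has an assigned member that misses $S$. This exit either reaches its assigned member or meets $2k$ members. In both cases it meets a member of $\mathcal F_1$ that misses $S$. That member is strongly connected and meets $E$, a contradiction.

Symmetrically, $G_2$ has disjoint paths from distinct members of $\mathcal E_2$ to a port of each open index. Join the two paths of index $i$ inside their two end members, which intersect. We obtain a *connector* from the prefix of $P_i$ to its suffix, and we substitute it for the corresponding part of $P_i$.

The connectors are computed from $U_0$, $U$, the first vertices used in the two initial flows, and the ports with their owners. We shortcut and list them.

*Checking capacities.* Let $v$ lie on a connector. Then $v\in T(U_0)$, so only open indices use it. A path chosen in $G_1$ meets the prefixes only at its first vertex, since ports have no incoming edges in $G_1$. The symmetric statement holds in $G_2$.

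- If $v$ lies on both a prefix and a suffix, every index that uses it also used it before.
- If $v$ lies on a prefix but on no suffix, it is used by at most $\lfloor k/2\rfloor$ heads and one path of $G_2$. This is at most $c(v)$. The reverse case is symmetric.
- If $v$ lies on neither, and in no member of $\mathcal E_1\cup\mathcal E_2$, it is used by at most one path of $G_1$ and one of $G_2$.
- Otherwise $v$ lies on no exit or entry. Each index then uses $v$ through a different member of the bramble, so at most two do.

Since $c(v)\ge2$, all capacities hold. □

**Algorithm 1: Routing a Fixed Number of Pairs**

1. Take $\beta$ from Lemma 4, put $N=8\beta+1$, and take $q\ge2\beta$ large enough for Lemma 3.
2. List brambles by Lemma 3, and apply Lemma 4 to each.
3. Form a library from all resulting paths, their subpaths, and all vertices and edges.
4. Run Lemma 1 with this library. If it gives up, report that no routing exists.

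*Proof of Theorem 1.* The case $k=1$ is reachability. For $k\ge 2$, Algorithm 1 takes polynomial time and returns only valid routings. Suppose a routing exists. Choose a routing and a factorization with the least total number $F$ of factors. We show that its joints form a $q$-narrow set.

Let $|Y|\le2q+1$. We may assume that $Y$ is $q$-linked, so a listed bramble is attached to it. Take $U$ from Lemma 4. Counted along each path, there are $F-k$ joints. Let $j$ of them lie in $T(U)$.

Each piece of the new routing needs one factor, plus one for each old joint in its interior if it is an old subpath. So the new routing needs at most $F-k-j+\beta$ factors. Minimality gives $j\le\beta$.

Add these $j$ joints to $U$. The resulting set has at most $2\beta\le q$ vertices, and $2\beta<N/4$. Its major component is thus a subset of $T(U)$ without joints. Hence Lemma 1 returns a routing. □

### Queries of unbounded length

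We turn to Theorem 2, assuming that every $t_i$ is reachable from $s_i$. A *cover* assigns paths to some of the pairs so that every vertex is missed by at least $d$ of them. Adding paths preserves this property. Hence a routing with capacities $k-d$ exists exactly when a cover exists.

Theorem 1 finds covers of bounded size, but these need not exist. On a directed cycle, let each pair require a path that misses exactly one vertex, a different one for each pair. For $d=1$, every pair is then needed. We show that all instances with only large covers have a similar shape.

**Definition 6** (Crossings and Tours). *Put $r=48d$. Fix distinct vertices $u_1,\dots,u_r$, called* hubs, *with indices modulo $r$. An $a$-crossing is a walk from $u_a$ to $u_{a+1}$ with no hub in its interior. Let $Z_a$ be the set of vertices on all $a$-crossings, and let $Z=\bigcup_a Z_a$. A* tour *for pair $i$ is an $s_i$–$t_i$ walk that visits each hub exactly once, in cyclic order from any starting hub. A tour is* best *if it has the fewest visits to $Z$.*

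Best tours are found by shortest-path computations. The *default path* of a pair is obtained by shortcutting a best tour. If the pair has no tour, any path serves as its default.

**Lemma 5.** *For every $d$ there is a $k_0>2d$ with the following property. Suppose covers exist and all of them have more than $k_0$ paths. Then there are hubs and a set $S$ of pairs, with $r\le|S|\le dr$, such that the default paths of all pairs outside $S$ extend to a cover by paths for $S$.*

*Proof.* A vertex is *tight* in a cover if exactly $d$ paths miss it. Choose a cover that minimizes, in this order, the number of paths, the number of tight vertices, and the total length. Subject to this, maximize lexicographically the numbers of tight vertices on its paths $P_1,P_2,\dots$.

*Step 1: swaps.* If two paths both visit $x$ before $y$, a *swap* exchanges their subpaths from $x$ to $y$. Swaps preserve the total number of visits to each vertex. No sequence of swaps makes a path repeat a vertex, since shortcutting would improve the cover. This has two consequences.

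**(A)** *If two paths visit $x$ before $y$, then any vertex common to them lies between $x$ and $y$ on both or on neither.*

Otherwise a swap would repeat that vertex. In particular, common vertices that follow $x$ on both paths occur in the same order on both. The same holds for common vertices that precede $x$ on both.

**(B)** *If $P_j$ and $3d$ paths of larger index visit $x$ before $y$, then $P_j$ contains every tight vertex $z$ that lies between $x$ and $y$ on one of those paths.*

Suppose not. List $x$, the tight vertices of $P_j$ between $x$ and $y$, and $y$ as $v_0,\dots,v_t$. For each $p<t$, at most $3d-1$ of the other paths miss one of $v_p,v_{p+1},z$, so one contains all three. By (A), those paths agree on whether $v_p$ precedes $z$. Hence one of them visits $v_p,z,v_{p+1}$ in this order, for some $p$. A swap gives $z$ to $P_j$ and takes no tight vertex from it. This contradicts the lexicographic choice.

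*Step 2: hubs.* Each $P_j$ misses a tight vertex $z_j$, or it could be dropped. Only $d-1$ other paths miss $z_j$. A greedy choice therefore gives at least $k_0/(2d)$ indices such that $z_j\in P_i$ for all distinct chosen $i,j$.

For a triple $h<i<j$ of them, record three bits:

- whether $P_j$ visits $z_h$ before $z_i$;
- whether $P_i$ visits $z_h$ before $z_j$;
- whether $P_h$ visits $z_i$ before $z_j$.

For large $k_0$, Ramsey's theorem gives $r+3d$ indices on which the bits are constant. Rename them $1,2,\dots$ in order.

The second bit differs from the first, since otherwise (B) would put $z_2$ on $P_2$. The third bit equals the first. Otherwise $P_2$ visits $z_5,z_3,z_1$ and $P_4$ visits $z_5,z_1,z_3$ in these orders, or both in reverse, contradicting (A).

Keep the first $r$ indices, reversing their numbering if the first bit is false. We obtain tight hubs $u_1,\dots,u_r$ and paths $H_1,\dots,H_r$ of the cover. The path $H_e$ misses $u_e$ and visits $u_{e+1},\dots,u_{e-1}$ in order.

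Let $S$ be the set of pairs in the cover whose paths miss a hub. Then $r\le|S|\le dr$. Call the other paths of the cover *regular*.

A regular path is a tour. Indeed, let $u_a$ be its first hub. Comparing it with $H_{a-1}$ by (A) shows that it visits $u_a,\dots,u_{a-2}$ in order. If $u_{a-1}$ came between $u_b$ and $u_{b+1}$, then any $H_e$ with $e\notin\{a-1,b,b+1\}$ would contradict (A).

*Step 3: the ring.* A path *traverses* $a$ if it visits $u_a$ and then $u_{a+1}$ with no hub between them. Let $W_a$ be the set of interior vertices of these subpaths of the $H_e$. The *ring* consists of the hubs and the sets $W_a$.

A swap can put any given vertex of $W_a$ between $u_a$ and $u_{a+1}$ on any path that traverses $a$. Such a path therefore contains that vertex nowhere else. It follows that the $W_a$ are disjoint, because some $H_e$ traverses any two given indices. It also follows that the *ends* of $H_e$, before its first hub and after its last, meet the ring only in $W_{e-1}\cup W_e$.

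Every vertex lies on the ends of at most four of the $H_e$. If it precedes the first hub on both $H_e$ and $H_{e'}$, then (A) makes them order their common hubs alike. This forces $e$ and $e'$ to be adjacent. The same holds after the last hub. In particular, a vertex off the ring is missed by at least $r-4\ge d+2$ paths. We deduce:

**(C)** *Even after swaps, no path of the cover can bypass one of its hubs by a walk whose interior is off the ring.*

Such a change would keep a cover, make that hub non-tight, and create no tight vertex.

*Step 4: walks cannot skip hubs or retreat far.* Place $u_a$ at position $a$ and $W_a$ at position $a+\frac12$ on a circle of length $r$. Let $x,y$ be consecutive ring vertices on any walk in $G$.

Suppose that a hub lies strictly inside the forward arc from $x$ to $y$, and that this arc has length at most $r-3$. The complementary arc then contains $[e-1,e+1]$ for some $e$. After at most two swaps, $H_e$ visits $x$, that hub, and $y$ in order. This contradicts (C).

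So each step goes backward by less than $3$, stays in place, or goes forward without passing over a hub. We lift positions along a walk to real numbers accordingly. A walk can rise past an integer only by visiting the corresponding hub.

**(D)** *No walk descends by $r/4$ or more.*

Suppose one does. Since $r/4=12d$, there are $d+1$ integers $e$, spaced $8$ apart, such that the walk descends across $[e-1,e+1]$. For each $e$, take a shortest subwalk that does so. It runs from a ring vertex $x$ with position in $[e+1,e+4)$ to a ring vertex $y$ with position in $(e-4,e-1]$.

Reroute the pair of $H_e$ as follows. Follow $H_e$ to $u_{e+1}$, and go forward along the ring to $x$. Take the subwalk to $y$, go forward along the ring to $u_{e-1}$, and finish along $H_e$. This route meets the ring only at distance less than $4$ from $e$.

Every ring vertex is missed by at least $d$ of these $d+1$ routes. Every other vertex is missed by at least $d$ of any $d+4$ further paths $H_e$. After shortcutting we have a cover with $2d+5<r$ paths, a contradiction.

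*Step 5: only $Z$ matters.* By (D), an $a$-crossing rises from position $a$ to $a+1$. It cannot fall below $a$ and recover, so its interior ring vertices lie in $W_a$. Each $Z_b$ lies in $W_b\cup\{u_b,u_{b+1}\}$, so an $a$-crossing meets $Z$ exactly in $Z_a$.

For $a\ne b$, an $a$-crossing and a $b$-crossing share no interior vertex. Otherwise there would be walks from $u_a$ to $u_{b+1}$ and from $u_b$ to $u_{a+1}$ without interior hubs. These descend by integers $t,t'\in[0,r/4)$ with $t+t'+2\equiv0\pmod r$, which is impossible.

For each $a$, the max-flow min-cut theorem gives two $a$-crossings $\pi_a^0,\pi_a^1$ that share only the vertices of $Z_a$. In $H_e$, replace every $a$-crossing by $\pi_a^{e\bmod 2}$ and shortcut. The resulting path $H'_e$ uses no vertex of $Z$ that $H_e$ missed.

A vertex outside $Z$ is missed by all chosen crossings of one parity. It is therefore missed by at least $r/2-4\ge d$ of the paths $H'_e$.

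*Step 6: best tours suffice.* Let $P_i$ be regular, with first hub $u_{a+1}$ and last hub $u_a$. Let $Q$ be a best tour for the same pair. We show that every vertex of $Z$ on $Q$ lies on $P_i$.

The first ring vertex of $Q$ lies in $W_a\cup\{u_{a+1}\}$. Otherwise $P_i$ visits it after $u_{a+1}$, possibly after a swap, and the start of $Q$ contradicts (C). Likewise, the last ring vertex of $Q$ lies in $W_a\cup\{u_a\}$.

Lift positions on $Q$ so that the first is $a+\frac12$ or $a+1$. Its first hub then has an integer position $p$ with $a-r/4<p\le a+1$. Its last hub has position $p+r-1$. Its last ring vertex has position below $p+r$ and, by (D), above $a+r/2-1$. That position is congruent to $a$ or $a+\frac12$, so it is at least $a+r$. Hence $p=a+1$.

Thus $Q$ and $P_i$ have the same first and last hubs. By Step 5, they meet the same vertices of $Z$ between these hubs. Their prefixes up to $u_{a+1}$ never fall below position $a$, so these prefixes meet $Z$ only in $Z_a$.

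Order $Z_a$ along an $a$-crossing that is a path. If either prefix contains $z\in Z_a$, it contains all later vertices of $Z_a$. Otherwise we could follow the crossing to $z$ and continue along the prefix, avoiding a vertex of $Z_a$. So both prefixes meet $Z_a$ in a final part of this order. The part for $Q$ is no larger, or substituting the prefix of $P_i$ would improve $Q$. The suffixes are symmetric.

Finally, replace each $H_e$ by $H'_e$, keep the other paths for $S$, and give all pairs outside $S$ their default paths. Each vertex of $Z$ is still missed by every pair that missed it before. Each other vertex is missed by at least $d$ of the $H'_e$. This is the required cover. □

**Algorithm 2: Routing with Capacities $k-d$**

1. Reject if some pair has no path.
2. For each set $S$ of $\min(k,k_0)$ pairs, run Algorithm 1 on $S$ with capacities $|S|-d$. On success, add any paths for the other pairs and return.
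3. For each choice of hubs and each set $S$ with $r\le|S|\le dr$, give the pairs outside $S$ their default paths. Let $b(v)$ of these paths miss $v$. Run Algorithm 1 on $S$ with capacities $|S|-d+b(v)$. On success, return all $k$ paths.
4. Reject.

*Proof of Theorem 2.* Every call to Algorithm 1 has $2d<|S|\le\max(k_0,dr)$, so its capacities exceed $|S|/2$. For fixed $d$, there are polynomially many calls, and each takes polynomial time by Theorem 1. Every returned family is a cover of all $k$ pairs, and hence a routing.

Conversely, suppose that a cover exists. If one has at most $k_0$ paths, it extends to a cover with $\min(k,k_0)$ paths, and line 2 succeeds. Otherwise line 3 succeeds by Lemma 5. □

## Conclusion

Membership queries were known to be easy with a full counter and hard without memory. We showed that, for deterministic dynamics and fixed query length, they remain tractable whenever the memory exceeds half that length. When letters label single states, the exponent depends only on the number of memory states saved. The underlying routing theorems hold in all digraphs.

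The exponents are large, so these results classify complexity and do not yet give practical planners. We do not treat stochastic transitions. For $m\ge2$, we also leave undecided the range $2m\le k\le3m-2$ between our algorithm and the hardness result of Bentert et al.
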